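\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\title[On the Optimality of the BRAVO Constant]{On the Optimality of the BRAVO Constant for the Critical GI/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the variance of the number of departures from a critical GI/G/1 queue, divided by the sum of the variances of the arrival and service renewal processes. Under $2+\epsilon$ moments this ratio is known to converge to $1-2/\pi$, the constant of the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs). We ask whether other distributions can do better. We show that if the inter-arrival and service times have finite moments of order $4/3$ and are not both constant, then every limit point of the ratio lies in $[1-2/\pi,1]$. Every value in this interval occurs as a limit, and the exponent $4/3$ cannot be lowered. Under the same assumptions we characterise convergence to each endpoint. The main tool is a sharp variance inequality for pairs of independent centred L\'evy processes without negative jumps.

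We also show that the effect can be reversed. Suppose that the service time is distributed as a multiple of the inter-arrival time, with a tail asymptotically proportional to $x^{-2}(\log x)^{\gamma-1}$, $\gamma>0$. Then balancing reduces the asymptotic variance of outputs if $\gamma<\log_2(4/\pi)$, and increases it if $\gamma>\log_2(4/\pi)$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a GI/G/1 queue driven by independent i.i.d.\ sequences of strictly positive inter-arrival times $\{U_i\}$ and service times $\{V_i\}$, with generic elements $U$ and $V$. The first customer enters an empty system at time $0$, and $D(t)$ counts the departures during $[0,t]$. We also use the two renewal processes
\[
A(t):=\max\{k: U_1+\dots+U_k\le t\},\qquad S(t):=\max\{k: V_1+\dots+V_k\le t\}.
\]
Throughout, $U$ and $V$ are not both constant. Except in Section~\ref{sec:reversal} the queue is \emph{critical}, that is,
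\begin{equation}\label{critical}
\E U=\E V=\lambda^{-1}<\infty .
\end{equation}

The output of a critical queue is affected by both sources of randomness. The proportion of their variance that it inherits is
\[
\beta(t):=\frac{\var D(t)}{\sigma^2(t)},\qquad\text{where}\quad \sigma^2(t):=\var A(t)+\var S(t).
\]
With finite second moments we have $\sigma^2(t)\sim\lambda(c_a^2+c_s^2)t$, where $c_a^2$ and $c_s^2$ are the squared coefficients of variation of $U$ and $V$. The BRAVO formula for GI/G/1 then reads
\begin{equation}\label{bravo}
\lim_{t\to\infty}\beta(t)=1-\frac2\pi .
\end{equation}
When $c_a^2=c_s^2$, the inequality $2(1-2/\pi)<1$ says that the output is less variable at the critical load than at the neighbouring loads. This explains the name of the effect.

BRAVO was discovered for finite buffers by Nazarathy and Weiss \cite{NW}; see \cite{DLN} for many servers. Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW} derived \eqref{bravo} from the diffusion limit in \cite{IW}, under fourth moments and a condition on the busy period. Nazarathy and Palmowski \cite{NP} found the tail of the critical busy period and proved \eqref{bravo} under $2+\epsilon$ moments, which they suggested to be minimal. Whitt and You \cite{WY} and Glynn and Wang \cite{GW} described the variance of the Brownian departure process near criticality. In these treatments of GI/G/1 the constant $1-2/\pi$ comes from a calculation with Brownian motion. For infinite variances, Daley and Vesilo \cite{DV} studied when the output of a stable queue is long range dependent.

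The ratio $\beta(t)$ makes sense without any second moments, since renewal counting processes have all moments. So we may ask what is special about $1-2/\pi$. Can a critical queue remove a larger proportion of the variance, and exactly which queues remove this proportion?

We answer both questions under finite moments of order $4/3$, with no regularity assumption on the tails. Put
\begin{equation}\label{ell}
\ell(x):=\E[\min(U,x)^2]+\E[\min(V,x)^2],\qquad b(t):=\sqrt{t\,\ell(t)} .
\end{equation}
We prove that
\[
1-\frac2\pi\le\liminf_{t\to\infty}\beta(t)\le\limsup_{t\to\infty}\beta(t)\le1,
\]
and that \eqref{bravo} holds if and only if $\ell(x^2)\sim\ell(x)$. This condition covers all finite variances and some infinite ones. Every number in $[1-2/\pi,1]$ occurs as a limit. For instance, Pareto tails of index two give $1-1/\pi$. The exponent $4/3$ is sharp: there is a critical GI/D/1 queue with all lower moments finite and $\liminf\beta(t)=0$.

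The proof separates $\sigma^2(t)$ into two parts. One part is due to rare values of $U_i$ or $V_i$ that are much larger than $b(t)$, and it reaches the output undiminished. For tails of index two this part is one half of the total, which parallels the doubling of second moments described in \cite{BCD}. The other part is described, along subsequences, by a pair of L\'evy processes. These need not be Brownian, and the main difficulty is to show that jumps can only increase the variance of the output. For this we combine Spitzer's combinatorial lemma \cite{Spitzer} with the zero bias identity of Stein's method \cite{GR,AH}. Orderings between an infinitely divisible law and its zero bias transform are also exploited in \cite{Daly}, for Gaussian approximation.

The paper is organised as follows. Section~\ref{sec:levy} proves the inequality for L\'evy processes. Section~\ref{sec:bravo} applies it to the critical GI/G/1 queue. Section~\ref{sec:reversal} compares the critical load with other loads and shows that BRAVO can be reversed.

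\section{A Variance Inequality}\label{sec:levy}

Let $X$ and $Y$ be independent L\'evy processes with mean zero, finite variance and no negative jumps. They will describe the fluctuations of the cumulative inter-arrival and service times. The corresponding fluctuation of a departure epoch is
\[
Z:=\sup_{0\le s\le1}\,(X_s+Y_1-Y_s).
\]
We write $N$ for a standard normal variable, $\phi$ for its density, $\overline\Phi$ for its tail, and $a_0:=\E|N|=\sqrt{2/\pi}$.

\begin{theorem}\label{thm:levy}
If $\tau:=\var X_1+\var Y_1>0$, then
\[
\Big(1-\frac2\pi\Big)\tau\le\var Z<\tau .
\]
Equality holds on the left if and only if neither $X$ nor $Y$ has jumps.
\end{theorem}

\begin{proof}
By scaling we take $\tau=1$. Let $p:=\var X_1$, $q:=1-p$ and $W:=X-Y$. For $0<s\le1$ put
\[
a(s):=\frac{\E|W_s|}{\sqrt s}\in(0,1],\qquad g_X(s):=\frac{\E[X_s|W_s|]}{s},\qquad g_Y(s):=\frac{\E[Y_s|W_s|]}{s}.
\]
These functions are bounded and continuous.

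\medskip\noindent\emph{Step 1: A formula for the variance.}
Let $Z_n$ be defined as $Z$, with $s$ restricted to multiples of $1/n$. Spitzer's lemma \cite[Thm.~2.2]{Spitzer} states the following for real numbers $x_1,\dots,x_n$. The maximum of their partial sums (including the empty sum), taken in uniformly random order, has the same law as $\sum_C(\sum_{i\in C}x_i)^+$, where $C$ runs over the cycles of a uniform random permutation.

Apply this to the increments of $W$ and add $Y_1$, which does not depend on their order. It follows that $Z_n$ is distributed as a sum over cycles of conditionally independent copies of $M_{|C|/n}$, where $M_s:=\max(X_s,Y_s)$. The mean number of cycles of length $j\le n$ is $1/j$. The mean number of ordered pairs of distinct cycles with lengths $j$ and $k$ is $\one_{\{j+k\le n\}}/(jk)$. Hence
\[
\var Z_n=\sum_{j\le n}\frac{\E M_{j/n}^2}{j}-\sum_{\substack{j,k\le n\\ j+k>n}}\frac{\E M_{j/n}\,\E M_{k/n}}{jk}.
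\]
Here $\E M_s=\frac12\sqrt s\,a(s)$ and $\E M_s^2=\frac s2(1+g_X(s)+g_Y(s))\le s$. By Doob's inequality and dominated convergence $Z_n\to Z$ in $L^2$, so
\begin{equation}\label{varZ}
\var Z=\frac12\int_0^1(1+g_X+g_Y)\,ds-\frac14\iint_{\substack{s,u\le1\\ s+u>1}}\frac{a(s)a(u)}{\sqrt{su}}\,ds\,du .
\end{equation}
This gives $\var Z<1$. Next, define
\[
w(s):=\frac1{\sqrt s}\int_{1-s}^1\frac{du}{\sqrt u}=\frac{2\sqrt s}{1+\sqrt{1-s}} .
\]
The function $w$ increases from $0$ to $2$, satisfies $w(s)\le2\sqrt s$, and has integral $4-\pi$. If there are no jumps, then $g_X=g_Y=0$ and $a=a_0$, so $\var Z=1-2/\pi$. In general we use $2a(s)a(u)\le a(s)^2+a(u)^2$ and $a^2-a_0^2\le1.8\,(a-a_0)^+$ in \eqref{varZ} to get
\[
2\Big(\var Z-1+\frac2\pi\Big)\ge\int_0^1(g_X+g_Y)\,ds-0.9\int_0^1w\,(a-a_0)^+ds .
\]
Let $\vartheta(p):=\min\{1,(10p-1)^+/8\}$, so that $\vartheta(p)+\vartheta(q)=1$. By the symmetry between $X$ and $Y$, it remains to prove
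\begin{equation}\label{goal}
\int_0^1g_X\,ds\ge0.9\,\vartheta(p)\int_0^1w\,(a-a_0)^+ds,
\end{equation}
with strict inequality if $X$ has jumps. We may assume that $p>0$.

\medskip\noindent\emph{Step 2: Replacing $X$ by a Brownian motion.}
Let $B$ be an independent standard Brownian motion and $\widetilde W:=\sqrt p\,B-Y$. Put $h:=2\overline\Phi(\sqrt{q/p})$ and
\begin{align*}
\tilde a(s)&:=\frac{\E|\widetilde W_s|}{\sqrt s},& \tilde g(s)&:=\E\sgn\widetilde W_s,\\
G(s)&:=\frac{g_X(s)}p-\tilde g(s),& \eta(s)&:=\frac{\E[X_s|X_s|]}{ps}.
\end{align*}
We claim that $\eta$ is non-negative and non-increasing, that it is strictly positive if $X$ has jumps, and that
\begin{equation}\label{three}
G\ge h\eta,\qquad a-\tilde a\le G,\qquad 2(a-\tilde a)\le G+\eta .
\end{equation}

Let $X$ have Gaussian variance $\sigma_0^2$ and L\'evy measure $\nu$. Let $J\ge0$ have law $p^{-1}(\sigma_0^2\delta_0(dx)+x^2\nu(dx))$, let $\Theta$ be uniform on $[0,1]$, and let $\Theta'$ have density $2(1-x)$ on $[0,1]$. We take these variables and $X$ to be independent. For Lipschitz $\varphi$, the zero bias identity for infinitely divisible laws (see \cite{AH}) reads
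\begin{equation}\label{zb}
\E[X_s\varphi(X_s)]=ps\,\E\varphi'(X_s+\Theta J).
\end{equation}
For $\varphi(x)=e^{i\theta x}$ this is the derivative of the L\'evy--Khintchine formula. Note that $X_s+\Theta J$ and $X_s+\Theta'J$ have densities.

By \eqref{zb}, $\eta(s)=\E\sgn(X_s+\Theta J)$. The generator of $X$ is $\varphi\mapsto\frac p2\E\varphi''(\cdot+\Theta'J)$. Thus Dynkin's formula, applied to smooth approximations of $x|x|$, gives
\[
s\eta(s)=\int_0^s\E\sgn(X_u+\Theta'J)\,du .
\]
Since $\Theta'$ is stochastically smaller than $\Theta$, we get $(s\eta)'\le\eta$ a.e. Hence $\eta$ is non-increasing.

Now fix $s$ and put $\xi:=X_s/\sqrt{ps}$ and $H:=Y_s/\sqrt{ps}$. These have variances $1$ and $q/p$, and
\begin{equation}\label{asH}
a-\tilde a=\sqrt p\,\big(\E|\xi-H|-\E|N-H|\big),\qquad G=\E[\xi|\xi-H|]-\E[N|N-H|].
\end{equation}
Let $f(y):=\Prob(\xi\le y<\xi+\Theta J/\sqrt{ps})$ and $\psi_k(y):=\E[(N-y)^k;N>y]$. We use the elementary identities
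\[
\psi_2+y\psi_1=\psi_0,\qquad (\psi_1/\phi)'=-\psi_2/\phi,\qquad \psi_2(y)\psi_1(-y)+\psi_2(-y)\psi_1(y)=\phi(y).
\]
The function $e(y):=\E[(\xi-y)^2;\xi>y]-\psi_2(y)$ is bounded, because $\xi$ and $N$ have the same first two moments. Taking $\varphi(x)=(x-y\sqrt{ps})^+$ in \eqref{zb} shows that $e''+ye'-2e=-2f$ a.e. The homogeneous equation has the solutions $\psi_2(y)$ and $\psi_2(-y)$, and no non-zero bounded solution. Therefore
\[
e(d)=\psi_2(d)\int_{-\infty}^d\psi_2(-y)\,\mu(dy)+\psi_2(-d)\int_d^\infty\psi_2(y)\,\mu(dy),\qquad \mu(dy):=\frac{f(y)}{\phi(y)}\,dy .
\]
Indeed, the right-hand side solves the same equation and lies in $[0,1]$, since $0\le f\le1$.

We have $\E|\xi-d|-\E|N-d|=-e'(d)$ and $\E[\xi|\xi-d|]-\E[N|N-d|]=2e(d)-de'(d)$. So \eqref{asH} becomes
\begin{align}
a-\tilde a&=2\sqrt p\int\E\big[\psi_1(H)\psi_2(-y)\one_{\{H>y\}}-\psi_1(-H)\psi_2(y)\one_{\{H<y\}}\big]\mu(dy),\label{repa}\\
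G&=2\int\E\big[\psi_0(H)\psi_2(-y)\one_{\{H>y\}}+\psi_0(-H)\psi_2(y)\one_{\{H<y\}}\big]\mu(dy).\label{repG}
\end{align}
Also $\eta=2e(0)=\int\psi_2(|y|)\,\mu(dy)$. This is non-negative, and it is positive if $X$ has jumps. As $\psi_0$ and $\psi_2$ are decreasing, \eqref{repG} gives $G\ge2\eta\,\E\psi_0(|H|)$. Jensen's inequality now yields $G\ge h\eta$.

For $j=1,2$ let $\Gamma_j:=j\sqrt p\,\psi_1-\psi_0$. Dropping the terms with $H<y$ in \eqref{repa} and \eqref{repG} gives
\begin{equation}\label{drop}
j(a-\tilde a)-G\le\int2\,\E[\Gamma_j(H);H>y]\,\psi_2(-y)\,\mu(dy).
\end{equation}
The normal mean residual life $\psi_1/\psi_0$ is decreasing, so $\Gamma_j$ changes sign once, from positive to negative. Hence
\begin{equation}\label{signchange}
2\,\E[\Gamma_j(H);H>y]\le\big(2\,\E\Gamma_j(H)\big)^+=\big(j\tilde a-2\Prob(\widetilde W_s>0)\big)^+ .
\end{equation}
The process $-\widetilde W$ has no negative jumps, and \eqref{zb} applied to it gives $\E[(\widetilde W_s^+)^2]\le s\,\Prob(\widetilde W_s>0)$. By the Cauchy--Schwarz inequality, $\tilde a=2\E\widetilde W_s^+/\sqrt s\le2\Prob(\widetilde W_s>0)$. Thus the right-hand side of \eqref{signchange} vanishes for $j=1$, which proves $a-\tilde a\le G$.

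For the last inequality in \eqref{three} it suffices, by \eqref{drop}, to show that
\begin{equation}\label{kernel}
2\,\E[\Gamma_2(H);H>y]\,\psi_2(-y)\le\psi_2(|y|).
\end{equation}
For $j=2$ the right-hand side of \eqref{signchange} is at most $\tilde a\le1$, which settles $y\le0$. Let $y>0$. If $p\le\pi/8$ then $\Gamma_2\le0$ on $[0,\infty)$, so we may assume $p>\pi/8$. Boyd's inequality \cite{Boyd} states that
\[
\frac{\overline\Phi(x)}{\phi(x)}\ge\frac{\pi}{(\pi-1)x+\sqrt{x^2+2\pi}},\qquad x\ge0 .
\]
Since $\psi_1=\phi-x\psi_0$, it is equivalent to $\psi_1^2\le\frac2\pi\psi_0\psi_2$. Hence $\Gamma_2\le p\psi_1^2/\psi_0\le\frac{2p}\pi\psi_2$ on $[0,\infty)$. Moreover $\Prob(H>y)\le q/(q+py^2)$ by Cantelli's inequality, and $\psi_2(-y)\le\E(N^++y)^2=\frac12+a_0y+y^2$. So \eqref{kernel} follows from
\[
pq\big(\tfrac12+a_0y+y^2\big)\le\tfrac\pi4(q+py^2).
\]
This quadratic inequality holds if $\frac2\pi pq\le(\pi-2p)(\frac\pi4-q)$. The left-hand side is at most $1/(2\pi)<0.16$, and the right-hand side is at least $(\pi-2)(\frac{3\pi}8-1)>0.2$. This proves \eqref{three}.

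\medskip\noindent\emph{Step 3: The process $\widetilde W$.}
We show that
\begin{equation}\label{fourier}
\int_0^1\tilde g\,ds\ge C_p\int_0^1\sqrt s\,(\tilde a-a_0)^+ds,\qquad C_p:=\min\Big\{2,\frac{\pi^2p}{2q^{3/2}}\Big\}.
\end{equation}
For $\theta>0$ write $\E e^{i\theta\widetilde W_s}=e^{-sR+isI}$. Here $p\theta^2/2\le R\le\theta^2/2$ and $I=\int(\theta x-\sin\theta x)\,\nu_Y(dx)$, where $\nu_Y$ is the L\'evy measure of $Y$. Since $0\le x-\sin x\le x^2/\pi$ for $x\ge0$, we have $0\le I\le q\theta^2/\pi$. By Fourier inversion,
\begin{align*}
\tilde g(s)&=\frac2\pi\int_0^\infty e^{-sR}\sin(sI)\,\frac{d\theta}\theta,\\
\sqrt s\,(\tilde a(s)-a_0)&=\frac2\pi\int_0^\infty\big(e^{-s\theta^2/2}-e^{-sR}\cos sI\big)\frac{d\theta}{\theta^2}\le\frac2\pi\int_0^\infty e^{-sR}(1-\cos sI)\frac{d\theta}{\theta^2}.
\end{align*}
The bounds on $R$ and $I$ justify Fubini's theorem. So it is enough to check, for each $\theta$ with $I>0$, that
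\begin{equation}\label{trig}
\int_0^1e^{-sR}\sin(sI)\,ds\ge\frac{C_p}\theta\int_0^1e^{-sR}(1-\cos sI)\,ds .
\end{equation}

Suppose first that $I\le\pi$. On $[0,\pi]$ we have $x(1-\cos x)\ge2(x-\sin x)$, which is a restatement of $\tan(x/2)\ge x/2$. Thus $\int_0^u\sin(sI)\,ds\ge\frac2I\int_0^u(1-\cos sI)\,ds$ for all $u\le1$. The weight $e^{-sR}$ is a mixture of indicators of intervals $[0,u]$, and $I^2\le\pi I\le\theta^2$. This gives \eqref{trig}.

Suppose next that $I>\pi$, so that $\theta>\pi/\sqrt q$. Integration by parts shows that the left-hand side of \eqref{trig} is at least $\frac RI\int_0^1e^{-sR}(1-\cos sI)\,ds$. Since $R/I\ge\pi p/(2q)\ge C_p/\theta$, we again obtain \eqref{trig}.

\medskip\noindent\emph{Step 4: Proof of \eqref{goal}.}
Recall that $g_X=p(\tilde g+G)$. If $p\le1/10$, then $\vartheta(p)=0$, while $\int_0^1g_X\ge ph\int_0^1\eta$ by \eqref{three} and \eqref{fourier}. This settles that case.

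Let $p>1/10$ and $c:=p/(0.9\,\vartheta(p))$. Then \eqref{goal} reads
\[
c\int_0^1(\tilde g+G)\,ds\ge\int_0^1w\,(a-a_0)^+ds .
\]
From the definition of $\vartheta$ and from $p^2\ge(10p-1)/25$ we find
\begin{equation}\label{cfacts}
c\ge1,\qquad cp\ge\frac{16}{45},\qquad \frac qp\le9-\frac{80}{9c}.
\end{equation}
As $q\le0.9$, the first two bounds imply $cC_p\ge2$. So \eqref{fourier} gives $c\int_0^1\tilde g\ge\int_0^1w\,(\tilde a-a_0)^+$. It remains to show that $\int_0^1(cG-w(a-\tilde a)^+)\,ds\ge0$, strictly if $X$ has jumps.

Where $w\le c$, the integrand is at least $(c-w)h\eta$ by \eqref{three}. Where $w>c$, we have $w\le2c$, and \eqref{three} gives
\[
w(a-\tilde a)^+\le(2c-w)G+(w-c)(G+\eta)=cG+(w-c)\eta .
\]
If $c\ge2$ we are done. Otherwise let $s_c:=16c^2/(4+c^2)^2$, which solves $w(s_c)=c$. Since $w$ increases and $\eta$ does not,
\[
\int_0^1\big(cG-w(a-\tilde a)^+\big)ds\ge\eta(s_c)\Big[h\int_0^1(c-w)^+ds-\int_0^1(w-c)^+ds\Big].
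\]
We have $\int_0^1(c-w)^+ds=\int_0^cs_x\,dx=4\arctan(c/2)-8c/(4+c^2)$. Hence
\[
\chi(c):=\frac{\int_0^1(w-c)^+ds}{\int_0^1(c-w)^+ds}=1-\frac{c-4+\pi}{4\arctan(c/2)-8c/(4+c^2)} .
\]
By \eqref{cfacts}, $h\ge h_*(c):=2\overline\Phi\big(\sqrt{9-80/(9c)}\big)$. So we need $\chi<h_*$ on $[1,2]$. Both functions are decreasing, and it therefore suffices that $\chi(c_i)<h_*(c_{i+1})$ along a partition of $[1,2]$. Evaluating the two explicit formulas gives the following table.
\[
\begin{array}{c|cccccccc}
c_i&1&1.04&1.08&1.12&1.16&1.22&1.30&1.45\\
c_{i+1}&1.04&1.08&1.12&1.16&1.22&1.30&1.45&2\\ \hline
\chi(c_i)<&.444&.354&.282&.224&.177&.124&.076&.028\\
h_*(c_{i+1})>&.500&.380&.302&.247&.190&.141&.090&.032
\end{array}
\]
Thus the bracket above is strictly positive. Since $\eta(s_c)>0$ when $X$ has jumps, the proof is complete.
\end{proof}

\section{BRAVO}\label{sec:bravo}

We return to the critical queue, with $\ell$ and $b$ as in \eqref{ell}. With very heavy tails, the equality of the means may depend on values that are too rare to be seen by time $t$. We exclude this by assuming
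\begin{equation}\label{balance}
\E\min(U,t)-\E\min(V,t)=o\big(b(t)/t\big).
\end{equation}
This condition holds whenever $\E U^{4/3}+\E V^{4/3}<\infty$. Indeed, $\Prob(U>t)\le\ell(t)/t^2$, so H\"older's inequality gives
\[
\E(U-t)^+\le\E[U^{4/3};U>t]^{3/4}\,\Prob(U>t)^{1/4}=o\big(\ell(t)^{1/4}t^{-1/2}\big)=o\big(b(t)/t\big),
\]
and likewise for $V$. It also holds if $U$ and $V$ have the same law. Finally, it holds if $\Prob(U>x)+\Prob(V>x)$ is regularly varying with index $-\alpha<-1$. In that case the left-hand side of \eqref{balance} is $O(\ell(t)/t)$ by Karamata's theorem, and $\ell(t)=o(t)$ because the means are finite.

\begin{theorem}\label{thm:main}
Consider the critical GI/G/1 queue, with $U$ and $V$ not both constant. Assume that $\E U^{4/3}+\E V^{4/3}<\infty$ or, more generally, that \eqref{balance} holds. Then, as $t\to\infty$:
\begin{enumerate}
\item[(i)] Every limit point of $\beta(t)$ lies in $[1-2/\pi,1]$.
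\item[(ii)] $\beta(t)\to1-2/\pi$ if and only if $\ell(t^2)\sim\ell(t)$.
\item[(iii)] $\beta(t)\to1$ if and only if $\ell(b(t))/\ell(t)\to0$.
\item[(iv)] If $\ell$ is slowly varying, then
\[
\beta(t)=1-\frac2\pi\,\frac{\ell(b(t))}{\ell(t)}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\ell$ is continuous, and $\ell(x)\le\ell(Kx)\le K^2\ell(x)$ for $K\ge1$. The statements are therefore unaffected by a change of time unit, and we take $\lambda=1$. We write $A,S,D,b$ for the values at a large time $t$. Note that $b\to\infty$ and $b=o(t)$.

Let $u_k$ and $v_k$ be the partial sums of $\bar U_i:=\min(U_i,2t)$ and $\bar V_i:=\min(V_i,2t)$. This truncation does not change the system on $[0,t]$. Thus $A$, $S$ and $D$ are the largest indices $k$ for which, respectively, $u_k$, $v_k$ and the departure epoch
\[
T_k:=\max_{0\le j<k}(u_j+v_k-v_j),\qquad T_0:=0,
\]
do not exceed $t$. Put $m:=\E\bar U$ and $n:=t/m$, so that $m\uparrow1$. Since $\E\bar U-\E\min(U,t)\le\ell(t)/t$, and likewise for $V$, condition \eqref{balance} gives
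\begin{equation}\label{bal2}
\E\bar V=m+o(b/t).
\end{equation}
Define
\[
\hat A:=\frac{n-A}b,\qquad\hat S:=\frac{n-S}b,\qquad\hat D:=\frac{n-D}b,\qquad\Delta:=\hat A+\hat S-\hat D .
\]

\medskip\noindent\emph{Step 1: Moment bounds.}
The variables $\hat D^2$ need not be uniformly integrable, so the argument of \cite{AMNW,NP} is not available. We show instead that
\begin{equation}\label{moments}
\E\hat A^2+\E\hat S^2+\E|\Delta|^3=O(1).
\end{equation}
Let $L:=\max(\lceil2t\rceil,A+1,S+1)$. Let $\omega\ge0$ be the least number such that
\[
\min(u_k-u_j,\,v_k-v_j)\ge m(k-j)-\omega\qquad\text{for all }0\le j\le k\le L .
\]
We first check that $\E\omega^4=O(b^4)$. The event $\{L>\lceil2t\rceil\}$ has exponentially small probability by Chernoff's bound. It can be ignored, since $\omega\le L$ and $\E L^8=O(t^8)$. On its complement, replace the summands by the smaller variables $\min(U_i,b)$ and $\min(V_i,b)$. Their means are $m+O(b/t)$, by \eqref{bal2} and because $\E(\bar U-b)^++\E(\bar V-b)^+\le\ell(2t)/b\le4b/t$. Their centred sums up to index $\lceil2t\rceil$ have fourth moments $O(tb^2\ell(t)+t^2\ell(t)^2)=O(b^4)$. Doob's inequality gives the claim.

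From $mA-\omega\le u_A\le t<u_{A+1}$, and by comparing $u_{A+1}$ with $u_{\lfloor n\rfloor}$ when $A<\lfloor n\rfloor$, we get
\begin{equation}\label{Abound}
-\frac\omega m\le n-A\le2+\frac{\omega+|u_{\lfloor n\rfloor}-t|}m .
\end{equation}
The same holds for $S$ and $v_{\lfloor n\rfloor}$. Hence $\hat A$ and $\hat S$ are bounded in $L^2$.

Now let $k:=\lfloor A+S-n-3\omega/m\rfloor$. By \eqref{Abound}, $k\le\min(A,S)$. For $0\le j<k$,
\[
u_j\le t-m(A-j)+\omega,\qquad v_k-v_j\le t-m(S-k)-mj+2\omega .
\]
If $k\ge1$, adding these bounds gives $T_k\le t$. So in all cases $D\ge k$. Together with $D\le\min(A+1,S)$, this yields
\[
-\frac{3\omega/m+1}b\le\Delta\le\min(\hat A,\hat S)+\frac1b .
\]
By independence and Chebyshev's inequality, $\Prob(\min(\hat A,\hat S)>x)=O(x^{-4})$ uniformly in $t$. This proves \eqref{moments}.

\medskip\noindent\emph{Step 2: Limits along subsequences.}
The measures
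\[
\Pi_t^U(dx):=nx^2\,\Prob\Big(\frac{\bar U-\E\bar U}b\in dx\Big),\qquad \Pi_t^V(dx):=nx^2\,\Prob\Big(\frac{\bar V-\E\bar V}b\in dx\Big)
\]
have bounded mass and are carried by $[-1/b,\infty)$. So every sequence $t\to\infty$ has a subsequence along which they converge vaguely to finite measures $\Pi^U,\Pi^V$ on $[0,\infty)$, and along which $\sigma^2(t)/b^2\to\kappa<\infty$. Fix such a subsequence.

The function $(e^{i\theta x}-1-i\theta x)/x^2$ is continuous and vanishes at infinity. Hence the characteristic function of $(u_{\lfloor n\rfloor}-m\lfloor n\rfloor)/b$ converges to
\[
\exp\int\frac{e^{i\theta x}-1-i\theta x}{x^2}\,\Pi^U(dx).
\]
By \eqref{bal2}, the analogous statement holds for $(v_{\lfloor n\rfloor}-m\lfloor n\rfloor)/b$. Let $X$ and $Y$ be independent L\'evy processes with these limit laws at time $1$. They are as in Section~\ref{sec:levy}, and $\tau$ is the total mass of $\Pi:=\Pi^U+\Pi^V$, possibly zero. They have no jumps exactly when $\Pi=\tau\delta_0$.

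For random walks in $\mathbb R^d$, convergence at time $1$ implies functional convergence to the corresponding L\'evy process \cite[Thm.~16.14]{Kallenberg}. Further, $\hat D\le x$ if and only if $T_k\le t$ for $k=\lceil n-xb\rceil$, and similarly for $\hat A$ and $\hat S$. For this $k$ we have $k/n\to1$ and $(t-mk)/b\to x$. Since $(X,Y)$ is a.s.\ continuous at time $1$, the continuous mapping theorem gives
\[
(\hat A,\hat S,\hat D)\Rightarrow(X_1,Y_1,Z).
\]
By \eqref{moments}, $\E\hat A\to0$ and $\E\hat S\to0$. By Fatou's lemma, $\tau\le\kappa$. Moreover,
\[
\frac{\sigma^2(t)-\var D}{b^2}=2\cov(\hat A+\hat S,\Delta)-\var\Delta .
\]
By \eqref{moments} the variables $(\hat A+\hat S)\Delta$ and $\Delta^2$ are bounded in $L^{6/5}$. So we may pass to the limit and obtain
\begin{equation}\label{deficit}
\frac{\sigma^2(t)-\var D}{b^2}\to\tau-\var Z .
\end{equation}

\medskip\noindent\emph{Step 3: The size of $\sigma^2(t)$.}
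Suppose that, along the subsequence,
\begin{equation}\label{small}
t^3\big(\Prob(U>\delta t)+\Prob(V>\delta t)\big)=o(b^2)\qquad\text{for every }\delta\in(0,1).
\end{equation}
Since $\E\bar U^3\le\delta b^2+8t^3\Prob(U>\delta t)$, it follows that
\begin{equation}\label{third}
\E\bar U^3+\E\bar V^3=o(b^2).
\end{equation}
The mean number of renewals in an interval of length $x$ is $O(1+x)$. Therefore
\[
\E(u_{A+1}-t)^2\le\sum_{k\ge0}\E\big[\bar U_{k+1}^2;\,t-\bar U_{k+1}<u_k\le t\big]=O\big(\E[\bar U^2(1+\bar U)]\big)=o(b^2).
\]
Wald's second identity gives $\E(u_{A+1}-m(A+1))^2=\E(A+1)\var\bar U$. Combining these facts with $\E\hat A\to0$, we get $\var A=t\var\bar U+o(b^2)$. The same holds for $S$, so
\begin{equation}\label{sigma}
\sigma^2(t)=t\big(\ell(2t)-2\big)+o(b^2).
\end{equation}
Here $\ell(\infty)>2$, because $U$ and $V$ are not both constant.

If $\ell$ is slowly varying, then \eqref{small} follows from
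\[
\tfrac34x^2\big(\Prob(U>x)+\Prob(V>x)\big)\le\ell(x)-\ell(x/2).
\]
In this case we conclude that
\begin{equation}\label{sigmaSV}
\sigma^2(t)\sim t\big(\ell(t)-2\big),\qquad t\to\infty .
\end{equation}

For general $\ell$ we claim that $\kappa>0$. Suppose that $\kappa=0$, so that $\E\hat A^2+\E\hat S^2\to0$. Fix $\delta\in(0,1)$, let $k:=\lceil(1-\delta/2)t\rceil$, and choose $K$ with $\E\min(U,K)>1-\delta/4$. Consider the increasing events
\[
\Big\{\sum_{i\le k}\min(U_i,K)>(1-\delta)t+K\Big\}\qquad\text{and}\qquad\Big\{\max_{i\le k}U_i>\delta t\Big\}.
\]
Their probabilities are $1-o(1)$ and $(1+o(1))\,k\,\Prob(U>\delta t)$. Together they force $u_k>t$, and hence $n-A\ge\delta t/2$. Increasing events are positively correlated by Harris's inequality, so $t^3\Prob(U>\delta t)=O(b^2\E\hat A^2)=o(b^2)$. The same applies to $V$. Thus \eqref{small} holds, and \eqref{sigma} contradicts $\kappa=0$.

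\medskip\noindent\emph{Step 4: Conclusion.}
By \eqref{deficit}, along the subsequence,
\begin{equation}\label{betalim}
\beta(t)\to1-\frac{\tau-\var Z}\kappa,\qquad0\le\tau\le\kappa,\quad\kappa>0 .
\end{equation}
Theorem~\ref{thm:levy} now gives (i).

If $\ell$ is bounded, then $\Pi=\tau\delta_0$ with $\tau=1-2/\ell(\infty)$, and $\kappa=\tau$ by \eqref{sigmaSV}. So $\beta(t)\to1-2/\pi$, in agreement with (ii)--(iv).

Let $\ell$ be unbounded and fix $K>0$. We have $\E[\min(|\bar U-\E\bar U|,Kb)^2]=\E[\min(U,Kb)^2]+O(1)$, and likewise for $V$. Vague convergence therefore gives
\begin{equation}\label{ellK}
\frac{\ell(Kb)}{\ell(t)}\to\int\min\Big(1,\frac{K^2}{x^2}\Big)\,\Pi(dx).
\end{equation}
By Theorem~\ref{thm:levy}, the limit in \eqref{betalim} equals $1$ exactly when $\Pi=0$. With \eqref{ellK} this proves (iii). If $\ell$ is slowly varying, the limit in \eqref{ellK} does not depend on $K$. Then $\Pi=\tau\delta_0$ with $\tau=\lim\ell(b)/\ell(t)$, while $\kappa=1$ by \eqref{sigmaSV}. This proves (iv).

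If $\ell(t^2)\sim\ell(t)$, then $\ell$ is slowly varying. Since eventually $\sqrt t\le b\le t$, part (iv) gives $\beta(t)\to1-2/\pi$. Conversely, suppose that $\beta(t)\to1-2/\pi$. By \eqref{betalim} and the equality case of Theorem~\ref{thm:levy}, every subsequence as above has $\Pi=\tau\delta_0$ with $\tau>0$. So $\ell(2b(t))\sim\ell(b(t))$ by \eqref{ellK}. As $b$ is continuous and tends to infinity, the monotone function $\ell$ is slowly varying. Now (iv) gives $\ell(b(t))\sim\ell(t)$, and eventually $b(t)\le t^{2/3}$. Hence $\ell(t)\sim\ell(t^{2/3})\sim\ell(t^{4/9})$, which implies $\ell(t)\sim\ell(\sqrt t)$. This proves (ii).
\end{proof}

Theorem~\ref{thm:main} contains the results \eqref{bravo} of \cite{AMNW,NP}, where $\ell$ is bounded. Condition (ii) also allows infinite variances, for example when $\ell(x)\sim\log\log x$. Suppose next that
\[
\Prob(U>x)+\Prob(V>x)\sim Cx^{-2}(\log x)^{\gamma-1},\qquad C,\gamma>0 .
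\]
Then $\ell(x)\sim(2C/\gamma)(\log x)^\gamma$, and (iv) gives
\begin{equation}\label{gamma}
\lim_{t\to\infty}\beta(t)=1-\frac{2^{1-\gamma}}\pi .
\end{equation}
These limits fill the interval $(1-2/\pi,1)$. In particular, for the critical M/G/1 queue with $\Prob(V>x)\sim Cx^{-2}$, and for the critical GI/M/1 queue with $\Prob(U>x)\sim Cx^{-2}$, we obtain from \eqref{sigmaSV} that
\[
\var D(t)\sim2C\lambda^3\Big(1-\frac1\pi\Big)\,t\log t .
\]
If the sum of the two tails is regularly varying with index $-\alpha\in(-2,-1)$, then $\ell$ is regularly varying with index $2-\alpha>0$. Since $b(t)=o(t)$, part (iii) gives $\beta(t)\to1$.

We now show that the moment assumption cannot be weakened. We use a standard bound of Kingman's type \cite{Kingman}. Let $M\ge0$ be the supremum of a random walk with bounded increments $\zeta$ of mean $-\delta<0$. Then $M$ has all moments and is distributed as $(M+\zeta)^+$, with $\zeta$ independent of $M$. Taking second moments gives $2\delta\,\E M\le\E\zeta^2$. Taking third moments gives $3\delta\,\E M^2\le3\,\E M\,\E\zeta^2+\E|\zeta|^3$. Hence
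\begin{equation}\label{kingman}
\E M^2\le\frac{(\E\zeta^2)^2}{2\delta^2}+\frac{\E|\zeta|^3}{3\delta}.
\end{equation}

\begin{proposition}\label{prop:sharp}
There is a critical GI/D/1 queue with $\E U^r<\infty$ for all $r<4/3$ and $\liminf_{t\to\infty}\beta(t)=0$.
\end{proposition}

\begin{proof}
Let $V\equiv1$. Take $t_1$ large, and define $x_k:=t_k^{3/2}\log t_k$ and $t_{k+1}:=e^{x_k}$. Let $\Prob(U=x_k)=t_k^{-2}$ for $k\ge1$. Place the remaining mass at the point of $(0,1)$ that makes $\E U=1$. Then $\E U^r<\infty$ for $r<4/3$, and $\E U^2=\infty$. Step~3 above, applied to the queue whose service times have the law of $U$, shows that $\var A(t)/t\to\infty$.

Let $t=t_k$, and let $M$ be the supremum of the random walk with increments $\zeta_i:=U_i\one_{\{U_i<x_k\}}-1$. We have $|\zeta|\le x_{k-1}=\log t$, $\E|\zeta|\le2$ and $-\E\zeta\ge t^{-1/2}\log t$. So $\E M^2=O(t)$ by \eqref{kingman}. With probability $1-O(1/t)$, all $U_i$ with $i\le t$ are smaller than $x_k$. On that event each customer $j\le t$ leaves by time $j+M$, so $t-D(t)\le M+1$. In any case $0\le t-D(t)\le t$. Hence $\var D(t_k)=O(t_k)$ and $\beta(t_k)\to0$.
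\end{proof}

\section{Reversal of BRAVO}\label{sec:reversal}

To compare different loads, we let $V$ be distributed as $\varrho U$, where $\varrho>0$ is the load. This is the analogue of the case $c_a^2=c_s^2$, in which the classical effect appears as a downward jump at $\varrho=1$.

\begin{theorem}\label{thm:reversal}
Let $U$ be non-constant, let $x\mapsto\E[\min(U,x)^2]$ be slowly varying, and let $V$ be distributed as $\varrho U$. Then, as $t\to\infty$,
\[
\frac{\var D(t)}{\var A(t)}=
\begin{cases}
\min(1,1/\varrho)+o(1),&\varrho\ne1,\\[4pt]
2-\dfrac4\pi\,\dfrac{\ell(b(t))}{\ell(t)}+o(1),&\varrho=1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Slow variation implies $\E U<\infty$. The case $\varrho=1$ is Theorem~\ref{thm:main}(iv). By \eqref{sigmaSV} for that case, $\var A(t)$ is regularly varying with index $1$ and is of exact order $b(t)^2$. Also, $S(t)$ is distributed as $A(t/\varrho)$. Put $F:=A(t)$ if $\varrho<1$ and $F:=S(t)$ if $\varrho>1$. It suffices to prove that $\E(F-D(t))^2=o(b^2)$.

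We use the truncated sums $u_k,v_k$ and the epochs $T_k$ of Section~\ref{sec:bravo}. Let $\delta:=\E V/2$ and
\[
M:=\begin{cases}\max_{j\le F}\big((v_F-v_j)-(u_F-u_j)\big),&\varrho<1,\\ \sup_{j\ge0}(u_j-v_j),&\varrho>1,\end{cases}
\]
and let $M':=\max_{j\le F}\big(\delta(F-j)-(v_F-v_j)\big)$. In both cases, for $k\le F$,
\[
T_k\le t-(v_F-v_k)+M\le t-\delta(F-k)+M+M' .
\]
Hence $-1\le F-D(t)\le1+(M+M')/\delta$.

Reversing the order of the first $F$ pairs $(U_i,V_i)$ preserves both $F$ and the law of the whole sequence. So $M$ and $M'$ are stochastically bounded by suprema of random walks with increments $\pm(\bar V-\bar U)$ and $\delta-\bar V$. For large $t$ their drifts are negative and bounded away from zero. The estimate \eqref{third} applies, since it needs only the slow variation of $\ell$. Thus \eqref{kingman} gives
\[
\E(M+M')^2=O\big(\ell(t)^2+\E\bar U^3+\E\bar V^3\big)=o(b^2),
\]
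as required.
\end{proof}

Away from criticality the limit in Theorem~\ref{thm:reversal} tends to $1$ as $\varrho\to1$. If $\Prob(U>x)\sim Cx^{-2}(\log x)^{\gamma-1}$ with $\gamma>0$, then by \eqref{gamma} the limit at $\varrho=1$ is $2-2^{2-\gamma}/\pi$. The direction of the jump is therefore decided by
\[
\gamma_*:=\log_2(4/\pi)\approx0.349 .
\]
Balancing reduces the asymptotic variance of outputs when $\gamma<\gamma_*$, there is no jump when $\gamma=\gamma_*$, and balancing increases the variance when $\gamma>\gamma_*$. For Pareto tails of index two the critical load multiplies the variance by $2-2/\pi\approx1.36$, whereas with finite variances it multiplies it by $2-4/\pi\approx0.73$.

\end{document}
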